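# Streaming PCA in Near-Linear Memory Needs a Superlogarithmic Spectral Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in unsupervised learning is when the top principal component of $n$ points in $\mathbb R^d$ can be found in one pass with memory nearly linear in $d$. For points in arbitrary order, Price and Xun showed that a spectral ratio $\lambda_1/\lambda_2$ of order $\log n\log d$ suffices. The factor $\log d$ is the usual cost of starting a power iteration at random, which suggests that the other factor could be removed. We prove that it cannot be replaced by any constant. For every $K$, there are streams with $n\le d$ and spectral ratio at least $K\log d$ on which every randomized one-pass algorithm with $d^{1+\epsilon}$ bits has $o(1)$ correlation with the principal component. Here $\epsilon>0$ is absolute. The proof shows that an arbitrary algorithm with small memory responds to a planted direction as a product of linear maps does. A Ramsey argument then shows that no such product can favor the signal enough over a suitable population of decoys. The obstruction is timing: a ratio of order $\log d$ does suffice if the algorithm is told how to cut the stream into pieces of comparable signal energy.

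## 1 Introduction

Principal component analysis (PCA) is the simplest form of representation learning. On large data sets it is often computed by a one-pass iteration such as Oja's rule [Oja82], which stores a few vectors in place of the $d\times d$ covariance matrix. For independent samples these iterations are well understood [MCJ13, JJKNS16, GKTY26].

Much less is known when the data arrive in arbitrary order. Price and Xun [PX24] asked how large the spectral ratio $R=\lambda_1/\lambda_2$ must be for near-linear memory to suffice. They proved that a variant of Oja's rule succeeds when $R\gtrsim\log n\log d$. Kacham and Woodruff [KW24] improved this to $R\gtrsim\log^2d$, and to $R\gtrsim\log d$ for randomly ordered streams.

There are good reasons to expect the threshold $\log d$ in arbitrary order as well. It is what the analysis of [PX24] gives when the updates commute, and their Remark 2.4 traces the extra factor to one maximal inequality. The lower bounds in these two papers do not exclude constant correlation even at a large constant ratio. This leads to the following question.

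> *Does a spectral ratio of order $\log d$ suffice for one-pass PCA of an arbitrary stream in near-linear memory?*

### 1.1 Main contributions

We answer the question negatively. Theorem 1 shows that no constant multiple of $\log d$ suffices, even for constant correlation and even with $d^{1+\epsilon}$ bits of memory. The bound is unconditional and places no restriction on computation. Together with [KW24], it separates arbitrary order from random order.

The proof has two parts. The first is a linearization of memory-bounded algorithms. To any algorithm we attach matrices $D_1,\dots,D_T$, one for each block of the stream. They do not depend on the structure that is planted. Their ordered products govern how fast the algorithm learns about that structure, with errors that stay controlled over a diverging number of blocks.

The second part concerns these products. We construct a signal that delivers energy $\ell$ per epoch at hidden times. We also construct decoys whose energy over the whole stream is bounded. On average, every ordered product amplifies the signal by at most a factor $O(\ell)$ per epoch more than it amplifies the decoys. The signal therefore stays hidden for $\Omega(\log d/\log\ell)$ epochs, which gives a ratio of order $(\ell/\log\ell)\log d$.

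### 1.2 Related works

**PCA on arbitrary streams.** Frequent Directions [GLPW16] gives guarantees in terms of the Frobenius norm of the tail. The closest works to ours are [PX24, KW24]. Besides their algorithm, Price and Xun prove that mergeable summaries need $\Omega(d^2/R^2)$ bits, and that squared error below $1/(CR^2)$ needs $\Omega(d^2/R^3)$ bits. We use their device of hiding a planted vector among Gaussian rows. Kacham and Woodruff show that Oja's rule with a fixed step size can fail at ratio $\log d/\log\log d$. Buzaglo, Garber, Hazan and Shamir [BGHS26] obtain nearly optimal regret for online PCA in linear memory, which is a different objective from recovering the eigenvector.

**Lower bounds under resource constraints.** Memory lower bounds are known for parities [Raz16], linear prediction [DKS19, SSV19], tensor PCA [DH24] and planted structures [GHPS26]. Simchowitz, El Alaoui and Recht [SER18] bound the growth of the overlap with a planted vector under matrix-vector queries. Section 4.3 credits the techniques that we borrow.

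### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $[m]=\{1,\dots,m\}$. A Gaussian vector or matrix has independent $N(0,1)$ entries. Its law is denoted $\gamma$, and integrals are against $\gamma$. The letter $C$ denotes absolute constants.

We write $X\lessapprox Y$ if $X\le d^{C\epsilon}Y$ for all sufficiently large $d$. The threshold on $d$ may depend on $\ell$ and $\epsilon$, but $C$ may not. This notation absorbs powers of $\log d$ and constants that depend on $\ell$.

## 2 Problem setup

The rows of $A\in\mathbb R^{n\times d}$ arrive one at a time. Let $\lambda_1\ge\lambda_2$ be the top eigenvalues of $A^\top A$, let $v_1$ be a top unit eigenvector, and put $R=\lambda_1/\lambda_2$.

**Assumption 1.** The algorithm keeps a state in $\{0,1\}^s$, where $s\le d^{1+\epsilon}$. Each new state is a measurable function of the previous state, the current row, its index, and a random string. The output is a unit vector $\hat v$ determined by the final state and the random string.

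### 2.1 Discussion of assumptions

The random string is not charged to memory, and the stream is generated independently of it. The algorithm may know the distribution of the stream. Our proof uses the memory bound only at the boundaries of $O_\ell(\log d)$ blocks.

### 2.2 Hard stream

Fix an integer $\ell\ge1$.

**Patterns.** A *word* is a subset $S=\{t_1<\dots<t_h\}$ of $[m]$. A *pattern* is a triple $(a,\Lambda,b)$, with $a,b\in\mathbb R^m$ and $\Lambda$ strictly lower triangular. It gives a nonempty word the weight
$$b_{t_h}\Lambda_{t_ht_{h-1}}\cdots\Lambda_{t_2t_1}a_{t_1}.$$
We use three kinds of patterns.

- *Heavy:* $a=b=u$, $\|u\|^2=\ell$ and $\|\Lambda+\Lambda^\top-uu^\top\|\le\frac12$. The empty word has weight $1$.
- *Light:* $\|a\|,\|b\|\le\frac14$ and $\|\Lambda+\Lambda^\top\|\le\frac12$. The empty word has weight $0$.
- *Idle:* the zero triple. The empty word has weight $1$.

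We use the same symbol for a pattern and its vector of $2^m$ weights.

Every pattern has a *realization* by unit vectors $\mathrm{in},\mathrm{out},y_1,\dots,y_m$. This means that
$$\langle y_t,\mathrm{in}\rangle=a_t,\qquad\langle\mathrm{out},y_t\rangle=b_t,\qquad\langle y_t,y_{t'}\rangle=\Lambda_{tt'}\quad(t>t'),$$
and that $\langle\mathrm{out},\mathrm{in}\rangle$ is the weight of the empty word. The weight of $S$ is then $\langle\mathrm{out},\,y_{t_h}y_{t_h}^\top\cdots y_{t_1}y_{t_1}^\top\,\mathrm{in}\rangle$.

For a light pattern the required Gram matrix is within distance less than $1$ of the identity, and $\|\sum_ty_ty_t^\top\|\le\frac32$. For the idle pattern take orthonormal $y_t$, orthogonal to $\mathrm{in}=\mathrm{out}$. For a heavy pattern take $\mathrm{in}=\mathrm{out}$ and $y_t=u_t\,\mathrm{in}+y_t'$. Here the $y'_t\perp\mathrm{in}$ have Gram matrix $I+\Lambda+\Lambda^\top-uu^\top$, whose spectrum lies in $[\frac12,\frac32]$.

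**Proposition 2.1 (Domination).** Let $g=10^4\ell^2$. There are an integer $m$, a finitely supported random heavy pattern $\sigma$ on $[m]$, and light or idle patterns $\nu_1,\dots,\nu_J$, with $J$ a power of two, such that
$$\mathbb E\,\sigma\sigma^\top\preceq\frac gJ\sum_{\alpha=1}^J\nu_\alpha\nu_\alpha^\top,\qquad\sum_{\alpha=1}^J\nu_\alpha\nu_\alpha^\top\succ0 .$$

The proof is in Appendix A. Set
$$L=\Big\lfloor\frac{\epsilon\log d}{\log(4g)}\Big\rfloor,\qquad T=mL,\qquad p=\Big\lfloor\frac d{\log^2d}\Big\rfloor .$$
The stream has $L$ epochs of $m$ rounds each.

**Templates.** A *template* $\tau$ is a sequence of matrices $c_1,\dots,c_T\in\mathbb R^{r\times J}$, each with orthonormal columns. We write $P_t=c_tc_t^\top$. Both templates below have $r=O_\ell(\log d)$.

For the *signal template* $\tau_\sigma$, draw independent copies $\sigma_1,\dots,\sigma_L$ of $\sigma$. Realize them with a common vector $\mathrm{in}=\mathrm{out}=e_\star$, and with the vectors $y'$ of different epochs orthogonal. The first column of $c_t$ is the vector $y$ of round $t$. Its other columns are new orthonormal directions.

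For the *decoy template* $\tau_\omega$, draw uniform signs $\omega\in\{\pm1\}^{L\times J}$. For epoch $i$, let $\mathcal U_i$ be the orthogonal direct sum of realizations of $\nu_1,\dots,\nu_J$. The columns of $c_t$ are the $J$ vectors $y$ of round $t$. Fix an orthogonal matrix $\mathsf H$ with entries $\pm J^{-1/2}$, and define $V_i:\mathcal U_i\to\mathcal U_{i+1}$ by
$$V_i=\frac12\sum_{\alpha,\alpha'}\mathsf H_{\alpha'\alpha}\,\omega_{i\alpha}\;\mathrm{in}_{i+1,\alpha'}\,\mathrm{out}_{i,\alpha}^\top .$$
Embed the spaces isometrically in a common space through $\iota_{i+1}=\iota_iV_i^\top\oplus(I-V_iV_i^\top)^{1/2}$, where the second summand uses new coordinates. After this embedding,
$$\langle x',x\rangle=\langle x',V_{i'-1}\cdots V_i\,x\rangle\qquad(x\in\mathcal U_i,\ x'\in\mathcal U_{i'},\ i<i').\tag{1}$$
The projections $\Pi_i$ onto $\mathcal U_i$ satisfy $\|\Pi_i\Pi_{i'}\|\le2^{-|i-i'|}$. Hence $\|\sum_tP_t\|\le\frac32\|\sum_i\Pi_i\|\le\frac92$.

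**Rows.** A *decoy* consists of signs $\omega$, a uniform time $t_0\in[T]$, and a Gaussian $d\times r$ matrix $Z'$. In round $t$ it supplies $J$ fresh Gaussian vectors if $t\le t_0$, and the columns of $Z'c_t$ otherwise.

Draw $p$ independent decoys. Independently, draw a signal template and a Gaussian matrix $Z$ for it. The *clean block* of round $t$ stacks:

1. the *slot*, consisting of the $J$ rows $Y_t^\top$, where $Y_t=Zc_t$ comes from the signal;
2. $p-J$ fresh Gaussian rows;
3. the $pJ$ rows supplied by the decoys.

Multiply the clean block on the left by a fresh Haar orthogonal matrix and add a fresh Gaussian matrix. Round the entries to multiples of $1/d$ and stream the rows.

## 3 Main results

**Theorem 1.** There is an absolute constant $\epsilon>0$ with the following property. For every $K\ge1$ there is an $\ell$ such that, for all sufficiently large $d$, the stream of Section 2.2 has $n\le d$ rows and satisfies:

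1. With probability $1-e^{-\Omega(d)}$, we have $R\ge K\log d$ and all entries are at most $d$ in absolute value.
2. Every algorithm satisfying Assumption 1 has
$$\mathbb E\,\langle\hat v,v_1\rangle^2\le\frac3{K\log d}.$$

The ratio needed in near-linear memory is therefore $\omega(\log d)$, already for entries of $O(\log d)$ bits.

Since $\|A(I-\hat v\hat v^\top)\|^2\ge\lambda_1(1-\langle\hat v,v_1\rangle^2)$, Markov's inequality gives a consequence for low-rank approximation.

**Corollary 3.1.** No algorithm satisfying Assumption 1 finds, with constant probability on every stream, a rank-one projection whose spectral error is within a factor $O(\sqrt{\log d})$ of optimal.

The next result shows that the difficulty disappears when suitable cut points are supplied. The algorithm is the block power method, as used in [MCJ13, KW24].

**Proposition 3.2.** Let $h=\lceil\log_2d\rceil$ and $200h\le R<\infty$. Suppose the algorithm is told a division of the stream into consecutive pieces $A_1,\dots,A_h$ with $\|A_iv_1\|^2\ge\lambda_1/(2h)$. For Gaussian $w_0$, the vector $\hat v\propto A_h^\top A_h\cdots A_1^\top A_1w_0$ satisfies
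$$1-\langle\hat v,v_1\rangle^2=O(h/R+d^{-2})$$
with probability $1-O(1/d)$. It is computed in one pass with $O(d)$ stored numbers.

## 4 Outline of the proof

### 4.1 Small memory leaves only power iterations

Run the algorithm in a *reference experiment* in which the slot holds fresh Gaussian rows. Let $\Delta_t$ be the centered empirical covariance of the $p$ Gaussian rows in parts 1 and 2 of the block. Let $D_t$ be its conditional mean given the decoys, the memory states, and a few extra bits used only in the analysis. The memory bound keeps $\|D_t\|_F$ small.

Now plant a template in the slot. As long as little is known about $Z$, its posterior moments are transported by the linear maps
$$F_t=I+P_t\otimes D_t .$$
The template enters only through $P_t$, and the algorithm only through $D_t$. The relevant quantity is the *amplification*
$$\Gamma(\tau)=\max_{t\le t'}\|F_{t'}\cdots F_t-I\|_F .$$

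We use this description in both directions. A decoy placed in the slot is exchangeable with $p$ others, so the algorithm learns little about it. This forces $\Gamma(\tau_\omega)$ to be small. Conversely, any template with small amplification stays hidden.

### 4.2 A power iteration needs a clock

Expanding the product gives $\sum_SP_S\otimes D_S$, where $P_S$ and $D_S$ are ordered products over a word $S$. On one epoch, the entry of this sum from $\mathrm{in}$ to $\mathrm{out}$ is a linear function of the weights of the pattern. Proposition 2.1 therefore transfers the bound from the decoys to the signal.

To see why that proposition holds, fix the coefficients $D_S$. If the epoch is long enough, Ramsey's theorem finds rounds on which their averages depend only on $|S|$. On those rounds, a pattern is seen only through the numbers $b^\top\Lambda^ha$. Triangular truncation is unbounded in operator norm, and this lets us build a heavy and a light pattern for which all these numbers agree up to the common factor $64\ell$.

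### 4.3 Comparison with earlier techniques

An argument that loses a constant factor of information in each round cannot prove Theorem 1, because an epoch has far more than $\ell$ rounds. We therefore track matrices and keep their cancellations.

Several ingredients have precedents. Restricting a density to a random subspace by hypercontractivity follows Klartag and Regev [KR11]. Revealing a few bits to reduce a conditional covariance is the pinning method [Mon08, RT12]. Bounding Fisher information by message length follows Barnes, Han and Özgür [BHÖ20]. Ramsey's theorem is used to make algorithms order-invariant in [Yao81, ALMM19]. The unboundedness of triangular truncation is classical [KP70]. So is the removal of a perturbation by solving a commutator equation [Fri65].

## 5 Further discussions

We do not determine the exact threshold. The epoch length $m$ is a hypergraph Ramsey number, so the factor that we gain over $\log d$ diverges extremely slowly. The exponent $\epsilon$ is also small, and our linearization does not reach memory close to $d^2$.

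The boundaries of the epochs are public, but there are only $O(\log d/\log\ell)$ of them. Proposition 3.2 would need further cuts inside each epoch. The positions of those cuts are what the construction hides.

## 6 Conclusions

One-pass PCA of an arbitrary stream in near-linear memory requires a spectral ratio that grows faster than $\log d$. Some unbounded factor beyond $\log d$ in the guarantees of [PX24, KW24] is thus necessary for every algorithm. Its rate of growth remains open.

## References

- [ALMM19] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
- [BGHS26] G. Buzaglo, D. Garber, E. Hazan, O. Shamir. Nearly optimal online PCA with linear memory. arXiv:2612.21107.
- [BHÖ20] L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.
- [CŚ06] B. Collins, P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. Comm. Math. Phys., 2006.
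- [DH24] R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. Ann. Statist., 2024.
- [DKS19] Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT 2019.
- [Fri65] K. O. Friedrichs. *Perturbation of Spectra in Hilbert Space.* AMS, 1965.
- [GHPS26] S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
- [GKTY26] A. Gu, S. Kumar, K. Tian, C. Yang. Gap-free streaming PCA beyond rank-one updates. arXiv:2609.26508.
- [GLPW16] M. Ghashami, E. Liberty, J. Phillips, D. Woodruff. Frequent Directions: simple and deterministic matrix sketching. SIAM J. Comput., 2016.
- [Gro75] L. Gross. Logarithmic Sobolev inequalities. Amer. J. Math., 1975.
- [JJKNS16] P. Jain, C. Jin, S. Kakade, P. Netrapalli, A. Sidford. Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. COLT 2016.
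- [KP70] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. Studia Math., 1970.
- [KR11] B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC 2011.
- [KW24] P. Kacham, D. Woodruff. Approximating the top eigenvector in random order streams. arXiv:2412.11963.
- [MCJ13] I. Mitliagkas, C. Caramanis, P. Jain. Memory limited, streaming PCA. NeurIPS 2013.
- [Mon08] A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.
- [OD14] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge, 2014.
- [Oja82] E. Oja. Simplified neuron model as a principal component analyzer. J. Math. Biol., 1982.
- [PX24] E. Price, Z. Xun. Spectral guarantees for adversarial streaming PCA. FOCS 2024. arXiv:2408.10332.
- [Raz16] R. Raz. Fast learning requires good memory. FOCS 2016.
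- [RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.
- [SER18] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC 2018.
- [SSV19] V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC 2019.
- [Ver18] R. Vershynin. *High-Dimensional Probability.* Cambridge, 2018.
- [Yao81] A. Yao. Should tables be sorted? J. ACM, 1981.

---

# Appendix

## A Proof of Proposition 2.1: Domination

We need two lemmas, proved in Appendix A.2.

**Lemma A.1.** For some $m_0$ there are a heavy pattern $(u,\Lambda,u)$ and a light pattern $(a,\Lambda',b)$ on $[m_0]$ such that
$$u^\top\Lambda^hu=64\ell\;b^\top\Lambda'^{\,h}a\qquad\text{for all }h\ge0 .$$

**Lemma A.2.** For all $m_0$, $B\ge1$ and $\delta>0$ there are $n_0$ and $m$ with the following property. Let $\xi_S$ be vectors of norm at most $B$ in a Hilbert space, indexed by the words in $[m]$ of size at most $m_0$. Then there are sets $I_1<\dots<I_{m_0}$ of size $n_0$ and vectors $\bar\xi_1,\dots,\bar\xi_{m_0}$ such that, for all $i_1<\dots<i_h$, the average of $\xi_{\{t_1,\dots,t_h\}}$ over $I_{i_1}\times\dots\times I_{i_h}$ is within $\delta$ of $\bar\xi_h$.

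### A.1 Proof of Proposition 2.1

Take the patterns of Lemma A.1. Apply Lemma A.2 with $B=4^{m_0+1}$ and a small $\delta=\delta(\ell)$ chosen below.

Given sets $I_1<\dots<I_{m_0}$ of size $n_0$, we *spread* a pattern from $[m_0]$ to $[m]$ through the isometry $e_i\mapsto\mathbf 1_{I_i}/\sqrt{n_0}$. Spreading preserves heaviness and lightness. It divides the weight of $\{i_1,\dots,i_h\}$ equally among the words in $I_{i_1}\times\dots\times I_{i_h}$, and gives all other nonempty words weight zero.

For a nonempty word $S=\{t_1<\dots<t_h\}$, the *path pattern* is
$$a=\tfrac14e_{t_1},\qquad\Lambda=\tfrac14\sum_{i<h}e_{t_{i+1}}e_{t_i}^\top,\qquad b=\tfrac14e_{t_h}.$$
It is light. Its weight is $4^{-h-1}$ on $S$ and zero on every other word.

Let $\mathcal H$ be the set of all spreadings of the heavy pattern. Let $\mathcal L$ consist of all spreadings of the light pattern, all path patterns, and the idle pattern. For a family $(\xi_S)$ in a Hilbert space, write $\xi(w)=\sum_Sw(S)\xi_S$. We claim that
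$$\min_{\sigma\in\mathcal H}\|\xi(\sigma)\|\le66\ell\,\max_{\nu\in\mathcal L}\|\xi(\nu)\|.\tag{2}$$

If the maximum is zero, every $\xi_S$ vanishes. Otherwise scale it to one. The idle and path patterns give $\|\xi_\emptyset\|\le1$ and $\|\xi_S\|\le B$ for $|S|\le m_0$. Let $\sigma$ and $\nu$ be the two spreadings onto the sets given by Lemma A.2. The weights of a pattern on words of size $h$ sum to $b^\top\Lambda^{h-1}a$. Hence
$$\xi(\sigma)=\xi_\emptyset+\sum_h(u^\top\Lambda^{h-1}u)\,\bar\xi_h+O_\ell(\delta),\qquad\xi(\nu)=\sum_h(b^\top\Lambda'^{\,h-1}a)\,\bar\xi_h+O_\ell(\delta).$$
The implied constants depend only on the two patterns on $[m_0]$. For small $\delta$, Lemma A.1 gives $\|\xi(\sigma)-\xi_\emptyset-64\ell\,\xi(\nu)\|\le1$. This proves (2).

Every positive semidefinite matrix $Q$ is the Gram matrix of some family $(\xi_S)$. Thus (2) says that
$$\max_{Q\succeq0,\ \operatorname{tr}Q=1}\ \min_{(\sigma,\nu)\in\mathcal H\times\mathcal L}\big\langle Q,\ \sigma\sigma^\top-(66\ell)^2\nu\nu^\top\big\rangle\le0 .$$
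By the minimax theorem, some random pair $(\sigma,\nu)$ satisfies $\mathbb E\sigma\sigma^\top\preceq(66\ell)^2\,\mathbb E\nu\nu^\top$.

Choose a power of two $J\ge2|\mathcal L|$. List each $\nu\in\mathcal L$ exactly $\lfloor J\,\mathbb P(\nu)/2\rfloor+1$ times, and fill the list with idle patterns. This loses a factor of at most two, and $2\cdot66^2\le10^4$. The listed patterns span $\mathbb R^{2^m}$, since they include the idle pattern and all path patterns. ∎

### A.2 Proof of supporting lemmas

#### A.2.1 Proof of Lemma A.1

Consider the strictly lower triangular $N\times N$ matrix with entries $\sin(\pi(t-t')/2)/(t-t')$. Its sum with its transpose is a section of the Toeplitz operator with symbol $\pi\mathbf 1_{|\theta|<\pi/2}-\pi/2$, so that sum has norm at most $\pi/2$. Testing on the complex unit vector $(\mathrm i^t/\sqrt N)_t$ shows that the skew part has norm at least
$$\sum_{h<N,\ h\text{ odd}}\frac{1-h/N}h\longrightarrow\infty .$$

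By rescaling, we obtain strictly lower triangular matrices $\Omega_i+Q_i$ for $i\in[8\ell]$, with $\Omega_i$ skew, $Q_i$ symmetric, and
$$\|\Omega_i\|=100\ell^2i,\qquad\|Q_i\|\le\tfrac1{16}.$$
Let $E_i$ be an invariant plane of $\Omega_i$ on which its eigenvalues have modulus $\|\Omega_i\|$. Choose a unit vector $x_i\in E_i$. In the direct sum of these spaces put
$$\Omega=\bigoplus_i\Omega_i,\quad Q=\bigoplus_iQ_i,\quad u=\frac1{\sqrt8}\sum_ix_i,\quad V=\frac18\sum_{i>i'}x_ix_{i'}^\top,\quad\Lambda=\Omega+Q+V .$$
Then $\Lambda$ is strictly lower triangular and $\|u\|^2=\ell$. Moreover, $\Lambda+\Lambda^\top-uu^\top=2Q-\frac18\sum_ix_ix_i^\top$ has norm at most $\frac14$. The pattern is heavy.

On linear maps $E_{i'}\to E_i$, the operator $W\mapsto\Omega W-W\Omega$ is skew-adjoint for the Frobenius inner product. Its eigenvalues have moduli $100\ell^2|i\pm i'|$. There is therefore a real matrix $W$ with
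$$\Omega W-W\Omega=V,\qquad\|W\|\le\frac{\|V\|_F}{100\ell^2}\le\frac1{100\ell}.$$
The commutator equation gives $(I+W)(\Omega+V)=\Omega(I+W)+WV$. Hence
$$\tilde\Lambda:=(I+W)\Lambda(I+W)^{-1}=\Omega+\big((I+W)Q+WV\big)(I+W)^{-1}.$$
The last term has norm below $0.08$, so $\|\tilde\Lambda+\tilde\Lambda^\top\|\le\frac12$.

Since $\tilde\Lambda$ is real and nilpotent, $\Lambda'=O\tilde\Lambda O^\top$ is strictly lower triangular for some orthogonal $O$. Set
$$a=\frac{O(I+W)u}{8\sqrt\ell},\qquad b=\frac{O(I+W)^{-\top}u}{8\sqrt\ell}.$$
Both have norm at most $\frac14$, and $b^\top\Lambda'^{\,h}a=u^\top\Lambda^hu/(64\ell)$. ∎

#### A.2.2 Proof of Lemma A.2

Take $n_0\ge8m_0^2B^2/\delta^2$. Divide $[-B^2,B^2]$ into intervals of length at most $1/n_0$. Apply the hypergraph Ramsey theorem once for each order type of a pair of words of size at most $m_0$. For large $m$, it gives a set of $2m_0n_0$ points on which the interval containing $\langle\xi_S,\xi_{S'}\rangle$ depends only on the order type of $(S,S')$.

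Split this set into blocks $I'_1<\dots<I'_{m_0}<I_1<\dots<I_{m_0}$ of size $n_0$. Let $\bar\xi_h$ be the average over $I'_1\times\dots\times I'_h$. Starting from $I_{i_1}\times\dots\times I_{i_h}$, replace the first factor by $I'_1$, then the second by $I'_2$, and so on.

Consider one replacement, with the other coordinates fixed. All $2n_0$ values of the moving coordinate lie between its neighbors. The corresponding vectors therefore have pairwise inner products within $1/n_0$ of a common value in $[-B^2,B^2]$. The difference of the two averages has coefficients summing to zero, so this common value cancels. Its squared norm is at most
$$\frac{2n_0\cdot2B^2+4n_0^2/n_0}{n_0^2}\le\frac{8B^2}{n_0}\le\frac{\delta^2}{m_0^2}.$$
Average over the other coordinates and sum over at most $m_0$ replacements. ∎

## B Proof of Theorem 1

### B.1 Proof roadmap

The distribution of the stream does not depend on the algorithm, so we may fix its random string. We regard the rounding of entries as part of the algorithm. Let $M_t$ be its state after round $t$. We use the scales
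$$\kappa=d^{1/3000},\qquad j=\lceil\kappa^{54}\rceil,\qquad k=j^2 .$$
Note that $s/p$, $(4g)^L$ and $9^L$ are all $\lessapprox1$.

Appendix B.2 defines the matrices $D_t$ and states the supporting lemmas. Appendix B.3 bounds the amplification of decoys, transfers the bound to the signal, and deduces that the signal is hidden. Appendix B.4 proves the lemmas. The standard facts (C1)–(C6) are listed in Appendix C.

### B.2 The reference experiment

**One round.** Rotate the first $p$ rows of the clean block by an additional Haar matrix, and call the result $X_t\in\mathbb R^{p\times d}$. This does not change the law of the stream. Let $\Theta$ be the first $J$ columns of that Haar matrix. If $Y_t$ is Gaussian, then $X_t$ is Gaussian, $X_t$ is independent of $\Theta$, and $Y_t=X_t^\top\Theta$. Given the decoys and $M_{t-1}$, the state $M_t$ is a randomized function of $X_t$.

**Lemma B.1 (Pinning).** Let $X\in\mathbb R^{p\times d}$ be Gaussian and $\Delta=X^\top X/p-I$. Let $M$ be a randomized function of $X$ with at most $2^s$ values. There is a rule that generates a string $B$ of a fixed length at most $j$ from $(X,M)$, one bit at a time, such that each bit takes either value with conditional probability at least $\frac14$, and
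$$\mathbb E\big\|\mathbb E[\Delta\mid M,B]\big\|_F^2\lessapprox1,\qquad\mathbb E\big\|\operatorname{Cov}(\Delta\mid M,B)\big\|\lessapprox j^{-1/3}.$$
The covariance is an operator on $\mathbb R^{d\times d}$. The bounds are uniform over the choice of $M$.

For each $t$, each value of the decoys and each $M_{t-1}$, fix such a rule. In every experiment below, apply it to $(X_t,M_t)$ to produce $B_t$. The algorithm does not see $B_t$. Let $\mathcal F_t$ be generated by the decoys, including all their rows, and by $M_1,B_1,\dots,M_t,B_t$.

In the reference experiment $\mathbb P_0$, the slots $Y_t$ are independent Gaussians. Define
$$D_t=\mathbb E_0\big[X_t^\top X_t/p-I\ \big|\ \mathcal F_t\big].$$
For a template $\tau$, put $N_t=P_t\otimes D_t$ and $F_t=I+N_t$. Define $\Gamma(\tau)$ as in Section 4.1.

**Planting.** In the experiment $\mathbb P_{\tau,t_0}$, the slot is a fresh Gaussian for $t\le t_0$ and equals $Zc_t$ afterwards. The hard stream has $\tau=\tau_\sigma$ and $t_0=0$. We identify $Z$ with a vector $z\in\mathbb R^r\otimes\mathbb R^d$.

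Conditionally on the decoys and $M_{t-1}$, define
$$\psi_t(z)=\frac{\mathbb P(M_t\mid Y_t=Zc_t)}{\mathbb P_0(M_t)},\qquad\tilde\psi_t(z)=\frac{\mathbb P(M_t,B_t\mid Y_t=Zc_t)}{\mathbb P_0(M_t,B_t)} .$$
The added Gaussian noise makes $\psi_t$ smooth and positive. The lower bound on the probability of each bit gives $\tilde\psi_t\le3^j\psi_t$.

Let $\Psi_t$ and $\tilde\Psi_t$ be the products of these ratios over rounds $t_0+1,\dots,t$. Under $\mathbb P_{\tau,t_0}$, the law of $(z,\mathcal F_t)$ has density $\tilde\Psi_t$ with respect to $\gamma\otimes\mathbb P_0$. If the extra bits are omitted, the density is $\Psi_t$. In particular,
$$\pi_t=\Psi_t\Big/\!\int\Psi_t$$
is the posterior density of $z$ given the decoys and $M_1,\dots,M_t$.

**Truncation.** Put
$$\mathcal A_t=\{z:\pi_{t'}(z)\le e^k\text{ for all }t'\le t\},\qquad\phi_t=\tilde\Psi_t\mathbf 1_{\mathcal A_t}.$$
For a bounded function $\phi$ of $z$, write
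$$\mu(\phi)=\int\phi\,z,\qquad\Sigma(\phi)=\int\phi\,zz^\top,\qquad\|\phi\|_*=\|\phi\|_{L^1}+e^{-3k}\|\phi\|_{L^\infty}.$$
Since $3^{jT}\le e^k$, we have
$$\|\phi_t\|_*\le\int\phi_t+e^{-k}\int\Psi_t,\qquad\mathbb E_0\|\phi_t\|_*\le2 .\tag{3}$$

**Lemma B.2 (Linearization).** Let $\phi$ be a bounded, $\mathcal F_{t-1}$-measurable function of $z$. Write $\mathbb E'=\mathbb E_0[\,\cdot\mid\mathcal F_{t-1}]$. Then:

- (a) $\mathbb E'\big|\int\phi\tilde\psi_t-\int\phi\big|\le\|\phi\|_*/k$.
- (b) $\mathbb E'\|\mu(\phi\tilde\psi_t)-F_t\,\mu(\phi)\|\lessapprox\|\phi\|_*/k$.
- (c) If $\phi\ge0$, then $\Sigma(\phi\tilde\psi_t)\preceq F_t\Sigma(\phi)F_t+\delta I$ for some $\delta\ge0$ with $\mathbb E'\delta\lessapprox k\kappa^{-9}\|\phi\|_*$.
- (d) If $\phi\ge0$, then $\mathbb E'\int\phi\,\psi_t\|\nabla\log\psi_t\|^2\lessapprox\|\Sigma(\phi)\|+\|\phi\|_*$.

In addition, every bounded $\phi$ satisfies $\|\Sigma(\phi)\|\le31k\|\phi\|_*$.

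**Lemma B.3 (Information about a decoy).** For all $1\le t_0\le t\le T$,
$$\mathbb E_\omega\,\mathbb E_{\tau_\omega,t_0}\int\pi_t\log\pi_t\lessapprox1 .$$

**Lemma B.4 (Spectrum).** Let $z_\star=Ze_\star$. With probability $1-e^{-\Omega(d)}$, the hard stream satisfies
$$\|z_\star\|^2\ge\frac d4,\qquad\|A\|\le d,\qquad R\ge\frac{\ell L}{1100},\qquad\sin^2\angle(v_1,z_\star)\le\frac{1100}{\ell L}.$$

### B.3 Proof of Theorem 1

In the next two propositions, the random template is independent of the reference experiment.

**Proposition B.5 (Decoys are not amplified).** $\mathbb P(\Gamma(\tau_\omega)>\kappa^3)\lessapprox\kappa^{-1}$.

*Proof.* Grouping words by their first and last letters gives
$$F_{t'}\cdots F_t-I=\sum_{t\le i\le t'}N_i+\sum_{t\le i<i'\le t'}N_{i'}F_{i'-1}\cdots F_{i+1}N_i .\tag{4}$$
To bound the terms with $i=t_0$, we use the experiment $\mathbb P_{\tau_\omega,t_0}$. All expectations below include $\omega$.

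*Step 1: a probe.* Draw an independent Gaussian vector $\eta$ and put $x=N_{t_0}\eta/\|N_{t_0}\eta\|$. If $N_{t_0}=0$, take any fixed unit vector. For $t\ge t_0$ define
$$\mu_t=\int\operatorname{sign}\langle x,z\rangle\,\phi_t(z)\,z .$$
Then $\mu_{t_0}=\sqrt{2/\pi}\,x$. Write $\mu_t=F_t\mu_{t-1}+e_t$.

The error $e_t$ has two parts. By Lemma B.2(b) and (3), the linearization error has expected norm $\lessapprox1/k$. The truncation error has norm at most
$$\int\tilde\Psi_t\,\mathbf 1\{\pi_t>e^k\}\,|\langle w,z\rangle|$$
for a unit vector $w$ determined by $\mathcal F_t$, $\omega$ and $\eta$. Its reference expectation is the planted expectation of $\mathbf 1\{\pi_t(z)>e^k\}|\langle w,z\rangle|$.

By Lemma B.3 and (C5), the event $\pi_t(z)>e^k$ has planted probability $\lessapprox1/k$. The extra bits add at most $jT$ to the mutual information with $z$. So (C5) also shows that the planted second moment of $\langle w,z\rangle$ is $\lessapprox j$. By Cauchy–Schwarz,
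$$\mathbb E_0\|e_t\|\lessapprox\sqrt{j/k}\le\kappa^{-27}.\tag{5}$$

*Step 2: the response is small.* For $t>t_0$ and every $\eta$,
$$\|N_t\mu_{t-1}\|\le\rho_{t_0,t}:=\int\tilde\Psi_{t-1}\|N_tz\| .$$
The matrix $Q=\mathbb E_0[N_t^2\mid\mathcal F_{t-1},\omega]$ has trace $\lessapprox1$ by Lemma B.1. It depends only on $\omega$, the decoys and $M_{t-1}$. In particular, it does not depend on the extra bits. Applying (C5) to its eigenvectors and using Lemma B.3, we obtain
$$\mathbb E_0\,\rho_{t_0,t}\le\mathbb E_{\tau_\omega,t_0}\sqrt{z^\top Qz}\lessapprox1 .\tag{6}$$

*Step 3: closing the estimate.* Write $\Gamma=\Gamma(\tau_\omega)$ and $G=N_tF_{t-1}\cdots F_{t_0+1}$. Unrolling the recursion gives
$$\sqrt{2/\pi}\,\|Gx\|\le\rho_{t_0,t}+\|N_t\|(1+\Gamma)\sum_{i>t_0}\|e_i\| .$$
By the Paley–Zygmund and Markov inequalities, with probability at least $1/24$ over $\eta$ we have both $\|GN_{t_0}\eta\|^2\ge\frac12\|GN_{t_0}\|_F^2$ and $\|N_{t_0}\eta\|^2\le24\|N_{t_0}\|_F^2$. Hence
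$$\|GN_{t_0}\|_F\le C\|N_{t_0}\|_F\,\mathbb E_\eta\|Gx\| .$$

Define
$$\beta_1=1+\sum_t\|N_t\|_F,\qquad\beta_2=1+\sum_{t_0<t}\rho_{t_0,t},\qquad\beta_3=\sum_{t_0<t}\mathbb E_\eta\|e_t\|,$$
where $e_t$ in the last sum belongs to the probe started at $t_0$. Substituting into (4) gives
$$\Gamma\le C\beta_1\beta_2+C\beta_1^2\beta_3(1+\Gamma).$$
By Lemma B.1, (5), (6) and Markov's inequality, we have $\beta_1,\beta_2\le\kappa$ and $\beta_3\le\kappa^{-26}$ outside an event of probability $\lessapprox\kappa^{-1}$. Since $\Gamma$ is finite, these bounds imply $\Gamma\le\kappa^3$. ∎

**Proposition B.6 (The signal is not amplified).** $\mathbb P(\Gamma(\tau_\sigma)>\kappa^4)\lessapprox\kappa^{-1}$.

*Proof.* For $S\subseteq[T]$, let $D_S$ and $P_S$ be the products with later rounds on the left. Let $S_i$ be the part of $S$ in epoch $i$. For $i\le i'$ define the multilinear map
$$\mathcal D_{i,i'}(w_i,\dots,w_{i'})=\sum_{S\ne\emptyset}w_i(S_i)\cdots w_{i'}(S_{i'})\,D_S ,$$
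where $S$ ranges over subsets of epochs $i,\dots,i'$. Put
$$\bar\Gamma=\sum_{i\le i'}\ \operatorname*{avg}_{\alpha_i,\dots,\alpha_{i'}\in[J]}\big\|\mathcal D_{i,i'}(\nu_{\alpha_i},\dots,\nu_{\alpha_{i'}})\big\|_F^2 .$$
This depends only on the reference experiment.

*Step 1: the decoys control $\bar\Gamma$.* Fix the $D_t$. For the template $\tau_\omega$, multiply the $F_t$ over epochs $i,\dots,i'$ and subtract $I$. By (1), the $d\times d$ block of this matrix from $\mathrm{in}_{i,\alpha}$ to $\mathrm{out}_{i',\alpha'}$ is
$$\sum_{\substack{\alpha_i,\dots,\alpha_{i'}\\ \alpha_i=\alpha,\ \alpha_{i'}=\alpha'}}\ \prod_{h=i}^{i'-1}\Big(\tfrac12\mathsf H_{\alpha_{h+1}\alpha_h}\,\omega_{h\alpha_h}\Big)\ \mathcal D_{i,i'}(\nu_{\alpha_i},\dots,\nu_{\alpha_{i'}}).$$
Let $\mathcal V(\omega)$ collect these blocks over all $i,i',\alpha,\alpha'$. It is a vector-valued polynomial of degree at most $L$. The vectors $\mathrm{in}_{i,\alpha}$ of one epoch are orthonormal, and so are the vectors $\mathrm{out}_{i',\alpha'}$. Hence $\|\mathcal V(\omega)\|\le L\,\Gamma(\tau_\omega)$.

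Within one block, different paths carry different monomials in $\omega$. Therefore $\mathbb E_\omega\|\mathcal V\|^2\ge4^{-L}\bar\Gamma$. By (C3) and Paley–Zygmund,
$$\mathbb P_\omega\Big(\Gamma(\tau_\omega)^2\ge\frac{\bar\Gamma}{2L^24^L}\Big)\ge\frac1{4\cdot9^L}.$$
Proposition B.5 now gives
$$\mathbb P_0\big(\bar\Gamma>2L^24^L\kappa^6\big)\lessapprox\kappa^{-1}.\tag{7}$$

*Step 2: $\bar\Gamma$ controls the signal.* In the signal template, different epochs are orthogonal apart from the direction $e_\star$. If $i<i'$ are the first and last epochs met by $S$, then
$$P_S=\prod_{i<h<i'}\sigma_h(S_h)\cdot P_{S_{i'}}e_\star e_\star^\top P_{S_i}.$$
Every nonempty word has $\|P_S\|_F\le\sqrt J$. Grouping words by their parts in the first and last epochs gives
$$\Gamma(\tau_\sigma)\le\sqrt J\sum_{i\le i'}\ \sum_{S,S'\ne\emptyset}\big\|\mathcal D_{i,i'}(\mathbf e_S,\sigma_{i+1},\dots,\sigma_{i'-1},\mathbf e_{S'})\big\|_F .$$
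Here $\mathbf e_S$ is the coordinate vector of the word $S\subseteq[m]$, and there is a single argument when $i=i'$. The sum has at most $L^24^m$ terms.

The square of each term is a positive semidefinite quadratic form in each argument. Apply Proposition 2.1 to one argument at a time. In expectation over the $\sigma_h$, each middle argument costs a factor $g$. Each end costs a constant depending on $\ell$, because $\sum_\alpha\nu_\alpha\nu_\alpha^\top\succ0$. Since $g^L\lessapprox1$,
$$\mathbb E_\sigma\,\Gamma(\tau_\sigma)^2\lessapprox\bar\Gamma .$$
Combine this with (7) and Markov's inequality. ∎

**Proposition B.7 (An unamplified template is hidden).** If a fixed template satisfies $\mathbb P_0(\Gamma(\tau)>\kappa^4)\le\kappa^{-1/2}$, then
$$\mathbb P_{\tau,0}\big(\pi_T(z)>e^k\big)\lessapprox\kappa^{-1/2}.$$

*Proof. Step 1: second moments.* Truncation can only decrease $\Sigma$ in the semidefinite order. Lemma B.2(c) and (3) therefore give
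$$\Sigma(\phi_t)\preceq F_t\Sigma(\phi_{t-1})F_t+\delta_tI,\qquad\mathbb E_0\delta_t\lessapprox k\kappa^{-9}.$$
Since $\Sigma(\phi_0)=I$, we obtain $\|\Sigma(\phi_t)\|\le(1+\Gamma(\tau))^2(1+\sum_i\delta_i)$. The event $\Gamma(\tau)\le\kappa^4$ thus contributes $\lessapprox k/\kappa$ to $\mathbb E_0\|\Sigma(\phi_t)\|$.

On the complementary event we use $\|\Sigma(\phi_t)\|\le31k\|\phi_t\|_*$. Lemma B.2(a) gives $\mathbb E_0(\int\phi_t-1)_+\le2T/k$. By (3),
$$\mathbb E_0\big[\|\phi_t\|_*\,\mathbf 1\{\Gamma(\tau)>\kappa^4\}\big]\le\kappa^{-1/2}+2T/k+e^{-k}.$$
Hence $\mathbb E_0\|\Sigma(\phi_t)\|\lessapprox k\kappa^{-1/2}$. Lemma B.2(d) now yields
$$\mathbb E_{\tau,0}\big[\mathbf 1_{\mathcal A_{t-1}}(z)\,\|\nabla\log\psi_t(z)\|^2\big]\lessapprox k\kappa^{-1/2}.\tag{8}$$

*Step 2: the truncation level is rarely reached.* Take 1-Lipschitz functions $\chi_\uparrow,\chi_\downarrow:\mathbb R\to[0,1]$. Let $\chi_\uparrow$ equal $0$ below $k-2$ and $1$ above $k-1$. Let $\chi_\downarrow$ equal $1$ below $k-1$ and $0$ above $k$. Put
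$$f_t=\sqrt{\Psi_t}\;\chi_\uparrow(\log\pi_t)\prod_{t'<t}\chi_\downarrow(\log\pi_{t'}).$$
The planted probability that $\pi_\cdot(z)$ first exceeds $e^{k-1}$ in round $t$ is at most $\mathbb E_0\int f_t^2$.

The set where $f_t\neq0$ has Gaussian measure at most $e^{-(k-2)}$. So (C4) gives $(k-2)\int f_t^2\le2\int\|\nabla f_t\|^2$. Almost everywhere,
$$\|\nabla f_t\|\le2T\sqrt{\Psi_t}\,\sum_{i\le t}\mathbf 1_{\mathcal A_{i-1}}\|\nabla\log\psi_i\| .$$
By (8), $\mathbb E_0\int f_t^2\lessapprox\kappa^{-1/2}$. Sum over $t$. ∎

*Proof of Theorem 1.* By Proposition B.6 and Markov's inequality, the signal template satisfies the hypothesis of Proposition B.7 except with probability $\lessapprox\kappa^{-1/2}$. On the hard stream, therefore,
$$\mathbb P\big(\pi_T(z)>e^k\big)\le d^{C\epsilon}\kappa^{-1/2}$$
for an absolute constant $C$. Fix $\epsilon$ so small that this is at most $\kappa^{-1/4}$. The choice does not depend on $\ell$.

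Given the template, the decoys and the memory states, $\hat v$ is fixed. The set where $\langle\hat v,z_\star\rangle^2>4k$ has Gaussian measure at most $2e^{-2k}$. Thus
$$\mathbb P\big(\langle\hat v,z_\star\rangle^2>4k\big)\le\kappa^{-1/4}+2e^{-k}.$$

Since $\ell/\log(4g)\to\infty$, we can choose $\ell$ so that $\ell L/1100\ge K\log d$ for large $d$. The number of rows is $Tp(J+1)\le d$. Lemma B.4 gives the first assertion. It also shows that, outside an event of probability $d^{-\Omega(1)}$,
$$\langle\hat v,v_1\rangle^2\le2\sin^2\angle(v_1,z_\star)+\frac{2\langle\hat v,z_\star\rangle^2}{\|z_\star\|^2}\le\frac2{K\log d}+\frac{32k}d .$$
Taking expectations gives the second assertion. ∎

### B.4 Proof of supporting lemmas

#### B.4.1 Proof of Lemma B.1

Let $\mathcal G_i$ be generated by $M$ and the first $i$ bits, and put $D^{(i)}=\mathbb E[\Delta\mid\mathcal G_i]$. Let $Q_i$ be a top eigenvector of $\operatorname{Cov}(\Delta\mid\mathcal G_i)$ with $\|Q_i\|_F=1$. Put $\xi_i=\langle\Delta-D^{(i)},Q_i\rangle$. Draw the next bit $b_{i+1}\in\{\pm1\}$ with mean $\frac12\operatorname{sign}\xi_i$.

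A $\mathcal G_j$-measurable matrix takes at most $2^{s+j}$ values. By (C2) and a union bound, every such matrix $Q$ with $\|Q\|_F\le1$ satisfies $\mathbb E\langle\Delta,Q\rangle^4\lessapprox1$. Take $Q=Q_i$, and then $Q$ parallel to $D^{(j)}$. Jensen's inequality gives
$$\mathbb E\,\xi_i^4\lessapprox1,\qquad\mathbb E\|D^{(i)}\|_F^2\le\mathbb E\|D^{(j)}\|_F^2\lessapprox1\qquad(i\le j).$$

Next,
$$\tfrac12\mathbb E|\xi_i|=\mathbb E[b_{i+1}\xi_i]=\mathbb E\big[b_{i+1}\langle D^{(i+1)}-D^{(i)},Q_i\rangle\big]\le\big(\mathbb E\|D^{(i+1)}-D^{(i)}\|_F^2\big)^{1/2}.$$
Martingale increments are orthogonal, so some $i<j$ has $\mathbb E|\xi_i|\lessapprox j^{-1/2}$. Stop after these $i$ bits. By Hölder's inequality,
$$\mathbb E\|\operatorname{Cov}(\Delta\mid\mathcal G_i)\|=\mathbb E\xi_i^2\le(\mathbb E|\xi_i|)^{2/3}(\mathbb E\xi_i^4)^{1/3}\lessapprox j^{-1/3}.\qquad∎$$

#### B.4.2 Proof of Lemma B.2

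Condition on $\mathcal F_{t-1}$, drop the index $t$, and scale so that $\|\phi\|_*=1$. Draw $z\sim\gamma$ and put $Y=Zc$ in the slot. Then $(M,B)$ has its reference law, and it is independent of $z$ given $X$. By Bayes' rule, for any integrable $f$,
$$\int f\,\tilde\psi=\mathbb E\big[\,\mathbb E[f(z)\mid X]\ \big|\ M,B\big].\tag{9}$$

After an orthogonal change of coordinates in $\mathbb R^r$, write $z=(y,w)$, where $y$ is the vectorization of $Y$. Put $\vartheta=\sqrt p\operatorname{vec}\Theta$ and $\zeta=(\vartheta,w)$. Then $\zeta$ is independent of $X$, has identity covariance, and
$$z=U\zeta,\qquad U=U_1\oplus I,\qquad U_1=I_J\otimes X^\top/\sqrt p,\qquad UU^\top=I+P\otimes\Delta .$$
By (C1), every fixed moment of $\|U\|$ is $\lessapprox1$. Let $H=\int\phi\,(zz^\top-I)$.

*Step 1: conditioning on $X$.* We claim that
$$\mathbb E[\phi\mid X]\approx\int\phi,\qquad\mathbb E[\phi\,\zeta\mid X]\approx U^\top\mu(\phi),\qquad\mathbb E[\phi\,(\zeta\zeta^\top-I)\mid X]\approx U^\top HU,\tag{10}$$
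where the norm of each error has root mean square at most $1/k$.

Let $\phi^{[l]}$ be the Hermite component of degree $l$. By (C3) and interpolation between $L^1$ and $L^\infty$,
$$\sum_lk^{-l}\|\phi^{[l]}\|_{L^2}^2\le\|\phi\|_{L^{1+1/k}}^2\le e^6.\tag{11}$$
In particular, $\|H\|_F=\sqrt2\|\phi^{[2]}\|_{L^2}\le30k$. This proves the last assertion of the lemma.

Write $h_0(x)=1$, $h_1(x)=x$ and $h_2(x)=xx^\top-I$. Every block on the left of (10) has the form
$$\mathbb E_\Theta\big[h_i(\vartheta)\otimes f(U_1\vartheta)\big],\qquad f(y)=\mathbb E_w[\phi(y,w)h_{i'}(w)],\qquad i+i'\le2 .$$
Split $f$ into Hermite components in $y$. Those of degree below $i$ contribute zero, by the symmetry and isotropy of $\vartheta$.

For $i=0,1$, the component of degree $i$ gives exactly the corresponding block on the right of (10). For $i=2$, that component equals $\frac12\vartheta^\top Q\vartheta$ plus a constant, where $Q=U_1^\top H_{yy}U_1$. It would contribute exactly $Q$ if $\vartheta$ were Gaussian. By (C6), each correction is $O(1/p)$ times a matrix whose $p\times p$ blocks are sums of at most $J$ blocks of $Q$, their transposes, or their traces times $I_p$. The correction therefore has operator norm $O_J(\|Q\|_F/\sqrt p)$. Its root mean square is $o(1/k)$.

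It remains to bound the components of degree above $i$. Let $\Theta'$ be an independent copy of $\Theta$, and put $\varrho=\Theta^\top\Theta'$. Given these matrices, $X^\top\Theta$ and $X^\top\Theta'$ are Gaussian with cross-covariance $\varrho\otimes I_d$. Also $\|f^{[l]}\|_{L^2}^2\le2\|\phi^{[l+i']}\|_{L^2}^2$. By (C3), the expected squared Frobenius norm of the remainder is at most
$$\mathbb E\Big[\,\big|\langle h_i(\vartheta),h_i(\vartheta')\rangle\big|\ \sum_{l>i}2\|\varrho\|^l\,\|\phi^{[l+i']}\|_{L^2}^2\Big].$$
For $i=0,1,2$, the inner product equals $1$, $p\operatorname{tr}\varrho$ and $(p\operatorname{tr}\varrho)^2-Jp$, respectively.

On the event $\|\varrho\|\le1/k$, inequality (11) bounds the sum by $2e^6k^3\|\varrho\|^{i+1}$. By (C6), this event contributes $O_J(k^3p^{-1/2})$. The other event contributes $O_J\big(p^2e^{6k}e^{-p/(2J^2k^2)}\big)$. Since $k=(1+o(1))d^{0.036}$, both are $o(k^{-2})$. This proves (10).

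*Step 2: parts (a) and (b).* Part (a) follows from (9) and the first relation in (10). Multiplying the second relation by $U$ gives $\mathbb E[\phi z\mid X]=(I+P\otimes\Delta)\mu(\phi)$, up to an error of expected norm $\lessapprox1/k$. Now (9) gives (b).

*Step 3: part (c).* In the same way, up to an error of expected norm $\lessapprox1/k$,
$$\Sigma(\phi\tilde\psi)=\Big(\int\phi\Big)F+FHF+\mathbb E[N'HN'\mid M,B],\qquad N'=P\otimes(\Delta-D).$$
We have $H\preceq\Sigma(\phi)$, and the first term has expected norm $\lessapprox1$.

For the last term let $\lambda=\|\operatorname{Cov}(\Delta\mid M,B)\|$. If $x,x'$ are unit vectors, then $\langle x',N'x\rangle=\langle\Delta-D,Q\rangle$ for a matrix with $\|Q\|_F\le1$. Hence the positive semidefinite matrix $\mathbb E[N'xx^\top N'\mid M,B]$ has norm at most $\lambda$. Its trace is at most $\mathbb E[\|\Delta-D\|^2\mid M,B]$. Taking its inner product with $H$ gives
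$$\big\|\mathbb E[N'HN'\mid M,B]\big\|\le\|H\|_F\sqrt{\lambda\,\mathbb E[\|\Delta-D\|^2\mid M,B]}.$$
By Lemma B.1 and Cauchy–Schwarz, the expectation is $\lessapprox kj^{-1/6}\le k\kappa^{-9}$.

*Step 4: part (d).* Let $q(M\mid\mathbf X)$ be the probability of the next state given the whole clean block $\mathbf X$. It is invariant under left rotations of $\mathbf X$, and it is the Gaussian convolution of a function with values in $[0,1]$. Its score $\mathbf G=\nabla_{\mathbf X}\log q(M\mid\mathbf X)$ is the conditional mean of the convolving Gaussian given $(\mathbf X,M)$. The conditional density of that Gaussian is at most $1/q$. So (C5) gives $\|\mathbf G\|_F^2\le2\log(1/q)$, and
$$\mathbb E\big[\|\mathbf G\|_F^2\ \big|\ \mathbf X\big]\le2s.\tag{12}$$

Let $G$ be the score with respect to the rows $X$. The score with respect to the slot $Y$ is $G^\top\Theta$. Differentiating under the expectation and applying Jensen's inequality gives
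$$\|\nabla\log\psi(z)\|^2\le\mathbb E\big[\|G^\top\Theta\|_F^2\ \big|\ z,M\big].\tag{13}$$
The matrix $G$ is a function of $(X,M)$, and $\|G^\top\Theta\|_F^2=p^{-1}\vartheta^\top(I_J\otimes GG^\top)\vartheta$. By (12), the left side of (d) is at most
$$\frac{2sJ}p\ \mathbb E\big\|\mathbb E[\phi\,\zeta\zeta^\top\mid X]\big\| .$$
By (10) and $H\preceq\Sigma(\phi)$, this is $\lessapprox1+\|\Sigma(\phi)\|$. ∎

#### B.4.3 Proof of Lemma B.3

First let $t_0$ be uniform on $[T]$. The slot then holds a decoy with the same law as the other $p$ decoys. The function $q$ in (12) is invariant under permutations of rows. The squared norms of the $p+1$ corresponding parts of $\mathbf G$ therefore have equal expectations. Each is at most $2s/(p+1)$.

By (C4) and (13),
$$\mathbb E\int\pi_t\log\pi_t\le\tfrac12\,\mathbb E\|\nabla\log\Psi_t(z)\|^2\le\frac{T^2s}{p+1}.$$
The integral on the left is nonnegative, so fixing $t_0$ loses at most a factor $T$. ∎

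#### B.4.4 Proof of Lemma B.4

Before rotation and noise, the stacked clean blocks equal $\tilde uz_\star^\top+\mathbf C\mathbf Z$, where $\|\tilde u\|^2=\ell L$. The matrix $\mathbf Z$ collects all remaining Gaussian vectors and has $O_\ell(p\log d)\le d$ rows. Up to a permutation, the coefficient matrix $\mathbf C$ is block diagonal. By Section 2.2, $\|\mathbf C\|^2\le\frac92$.

Rotations preserve these norms, and rounding changes the matrix by at most $1$ in norm. By (C1) and Gaussian norm concentration, with probability $1-e^{-\Omega(d)}$,
$$A=\tilde u'z_\star^\top+E,\qquad\|\tilde u'\|^2=\ell L,\qquad\|E\|\le11\sqrt d,\qquad\tfrac12\sqrt d\le\|z_\star\|\le2\sqrt d .$$
For large $d$ this gives $\|A\|\le d$, $\lambda_1\ge\ell Ld/9$ and $\lambda_2\le121d$. Finally, $\sqrt{\lambda_1}\,v_1=A^\top u_1$ for a unit vector $u_1$. The component of $v_1$ orthogonal to $z_\star$ therefore has norm at most $\|E\|/\sqrt{\lambda_1}$. ∎

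## C Technical background

### C.1 Standard inequalities

**(C1)** A Gaussian $n'\times d$ matrix has norm at most $\sqrt{n'}+\sqrt d+y$, except with probability $2e^{-y^2/C}$ [Ver18].

**(C2)** For $\Delta$ as in Lemma B.1 and fixed $Q$ with $\|Q\|_F\le1$, the Hanson–Wright inequality [Ver18] gives
$$\mathbb P\Big(|\langle\Delta,Q\rangle|>C\big(\sqrt{y/p}+y/p\big)\Big)\le2e^{-y}.$$

**(C3)** We use three facts about polynomial expansions; see [OD14] for hypercontractivity.

- For $0\le\theta\le1$, Hermite components satisfy $\sum_l\theta^l\|f^{[l]}\|_{L^2}^2\le\|f\|_{L^{1+\theta}}^2$.
- If jointly Gaussian standard vectors $y,y'$ have cross-covariance of norm $\theta$, then every vector-valued $f$ satisfies $|\mathbb E\langle f(y),f(y')\rangle|\le\sum_l\theta^l\|f^{[l]}\|_{L^2}^2$. Indeed, on degree $l$ the correlation acts as the $l$-th tensor power of the cross-covariance.
- A polynomial $f$ of degree at most $L$ in uniform signs satisfies $\mathbb E\|f\|^4\le9^L(\mathbb E\|f\|^2)^2$. The vector case follows from the scalar case by Minkowski's inequality.

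**(C4)** The Gaussian logarithmic Sobolev inequality [Gro75] states that
$$\int f^2\log\frac{f^2}{\int f^2}\le2\int\|\nabla f\|^2 .$$
By Jensen's inequality, the left side is at least $\log(1/\gamma\{f\ne0\})\int f^2$.

**(C5)** Let $\pi$ be a probability density with $\mathsf{KL}=\int\pi\log\pi$. The entropy variational inequality gives
$$\Big\|\int\pi z\Big\|^2\le2\,\mathsf{KL},\qquad\int\pi\langle w,z\rangle^2\le4\,\mathsf{KL}+2\quad\text{for unit }w.$$
Since $x\log x\ge-1$, we also have $\int\pi\mathbf 1\{\pi>e^k\}\le(\mathsf{KL}+1)/k$.

**(C6)** Let $\Theta,\Theta'$ be independent uniform $p\times J$ matrices with orthonormal columns. The spherical cap bound and a union bound give
$$\mathbb P(\|\Theta^\top\Theta'\|>y)\le2J^2e^{-py^2/(2J^2)}.$$
The orthogonal Weingarten formula [CŚ06] gives
$$p^2\,\mathbb E\prod_{h=1}^4\Theta_{i_h\alpha_h}=\sum_{\mathfrak p,\mathfrak q}w_{\mathfrak p\mathfrak q}\,\delta_{\mathfrak p}(i)\,\delta_{\mathfrak q}(\alpha),\qquad w_{\mathfrak p\mathfrak q}=\mathbf 1\{\mathfrak p=\mathfrak q\}+O(1/p).$$
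Here $\mathfrak p,\mathfrak q$ range over pairings of $[4]$, and $\delta_{\mathfrak p}$ indicates that paired indices agree. The coefficients do not depend on the indices.

### C.2 Proof of Proposition 3.2

Scale so that $\lambda_2=1$, and put $\mu_i=\|A_iv_1\|^2\ge R/(2h)\ge100$. Suppose $w=v_1+w'$ with $w'\perp v_1$ and $\|w'\|\le1$. The component of $A_i^\top A_iw$ along $v_1$ is at least $\mu_i-\sqrt{\mu_i}\ge\mu_i/2$. Its orthogonal component has norm at most $\sqrt{\mu_i}+1$.

Let $F=A_h^\top A_h\cdots A_1^\top A_1$. By induction,
$$\|Fv_1\|\ge\prod_i\frac{\mu_i}2,\qquad\tan\angle(Fv_1,v_1)\le\frac2{\sqrt{\mu_h}} .$$

The top two eigenvalues of $A_i^\top A_i$ are at most $\mu_i+1$ and $1$. So this matrix multiplies areas by at most $\mu_i+1$. With probability $1-O(1/d)$ we have $\|w_0\|\le d$ and $\|Fw_0\|\ge\|F\|/d$. On this event,
$$\sin\angle(Fw_0,Fv_1)\le d^2\prod_i\frac{4(\mu_i+1)}{\mu_i^2}\le d^2\,16^{-h}\le d^{-2}.$$
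Combining the two angle bounds proves the proposition. ∎
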